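# A Short Proof that SGD is Robust to Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Mianjy and Arora (2021) showed that stochastic gradient descent learns a two-layer ReLU network from poisoned inputs when the data has a margin in the tangent feature space and the width lies between two thresholds. We give a short proof of their theorem with explicit constants. The training dynamics are controlled by one sub-Gaussian sum and one telescoping inequality, and generalization follows because every neuron travels a short path. The proof covers adversaries that read the entire sample in advance. In the original threat model, it also removes the dependence of the per-sample budget on the margin and the dimension.

## 1. Introduction

A data poisoning attack alters the training set in order to damage predictions on clean data. Wang, Mianjy and Arora (2021), henceforth WMA, asked how much poisoning stochastic gradient descent (SGD) can absorb without any added defense. Their main result, Theorem 3.1 of that paper, concerns a network of width $m$ trained on $n$ examples in $\mathbb R^d$ with kernel margin $\gamma$. Each input is perturbed by at most $B$, and the perturbation norms sum to at most $S$. With $\Lambda:=\ln^2 n+\ln(n/\delta)$, it states that, with probability $1-\delta$, the average test error of the iterates is

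$$O\Big(\frac{\Lambda}{\gamma^2\sqrt n}\Big)\qquad\text{if}\qquad B\le\tilde O\Big(\frac{\gamma}{\sqrt d}\Big),\qquad \frac{\Lambda}{\gamma^8}\lesssim m\lesssim\frac{n\Lambda^2}{\gamma^4S^2}.\tag{1}$$

Their argument adapts that of Ji & Telgarsky (2019), which has several stages. Three initialization lemmas control the finite-width margin, the number of unstable activations, and the initial output. Convexity then gives a regret bound for the loss. A separate perceptron argument bounds the sum of the loss derivatives, which limits the movement of the neurons. Finally, a martingale Bernstein inequality passes to the test error.

We prove (1) in full with less machinery.

- **One sum controls the comparator.** A single inequality for each neuron accounts for the margin, the initial output, and all activation changes, whether caused by training or by poisoning (Lemma 4.1). We never need to show that the poisoned data is separable.
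- **One inequality controls training.** We telescope the loss derivatives directly (Proposition 2.1). This replaces both the regret bound and the separate perceptron argument. No value of the loss is ever estimated.
- **The same quantity controls generalization.** The sum of the derivatives bounds the path length of each neuron, and short paths generalize uniformly (Lemma 4.3). It is therefore irrelevant how the attack depends on the sample.

WMA's two other poisoning regimes then take a few lines each, with the qualifications stated in Sections 3.2 and 3.3.

### 1.1. Problem Setup

Let $n\ge2$, and let $(x_t,y_t)_{0\le t<n}$ be i.i.d. from a distribution $\mathcal D$ with $\|x\|=1$ and $y\in\{\pm1\}$. The learner receives $(\tilde x_t,\tilde y_t)$, where

$$\tilde x_t=x_t+\Delta_t,\qquad \|\Delta_t\|\le B,\qquad \sum_{t<n}\|\Delta_t\|\le S$$

for fixed budgets $B$ and $S$. A *clean label attack* has $\tilde y_t=y_t$, and a *label flip attack* has $B=S=0$. For clean label attacks we allow either of two adversaries:

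- **(i)** The adversary sees the whole sample but not the learner's randomness. That is, the sample and the perturbations are jointly independent of the initialization. This is WMA's model.
- **(ii)** The adversary also sees the initialization, and $B\le1/\sqrt d$.

Matrices carry the Frobenius norm and inner product unless marked otherwise. The logistic loss $\ln(1+e^{-z})$ has derivative $-q(z)$, where $q(z):=1/(1+e^z)$. The function $q$ is decreasing and $\frac14$-Lipschitz, and it satisfies

$$q(z)\le\min\{1,e^{-z}\},\qquad q(z-1)\le e\,q(z),\qquad \mathbb 1[z\le0]\le2q(z).$$

### 1.2. Related Work

**Data poisoning.** We know of no proof of (1) other than WMA's. Our comparison is with their main text and proof outline; we have not consulted their supplement. The martingale step in that outline requires the $t$-th iterate to be independent of the $t$-th clean example, which can fail when the adversary reads ahead. Our proof of (1) does not need this independence.

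**Gradient descent on wide networks.** The margin assumption goes back to Nitanda et al. (2019). From Ji & Telgarsky (2019) we take the comparator $\overline W$, the use of homogeneity, and the induction on neuron movement. The use of $q$ as a surrogate for the error appears in Cao & Gu (2020). Telgarsky (2022) obtains smaller widths on clean data when both layers are trained, again by combining a comparator inequality with a separate perceptron step.

Proposition 2.1 is a logistic version of the textbook proof of perceptron convergence by distance to a scaled separator (Duda & Hart, 1973). Its closest relative is the split comparator of Wu et al. (2024), where surplus margin cancels the squared gradient. Here the surplus also pays for the sum of the derivatives.

**Generalization.** Contracting one neuron at a time is standard (Bartlett & Mendelson, 2002), and Ji & Telgarsky apply a Rademacher bound to a single iterate of gradient descent. We apply it to entire trajectories. Section 4.2 uses an online-to-batch conversion in the style of Littlestone (1989).

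## 2. Warm-up: Logistic Updates with Arbitrary Features

We begin with a deterministic fact about logistic regression. The features may depend on the iterates in any way, so the result will apply to networks unchanged.

**Proposition 2.1.** Let $W_{t+1}=W_t+\eta q_tG_t$, where $q_t=q(\langle G_t,W_t\rangle)$, $\eta>0$, and $\eta\|G_t\|^2\le1$. Let $T\le n$ and $K\ge\ln n$. Suppose that $\langle G_t,\overline W\rangle\ge2K+1-r_t$ with $r_t\ge0$ for all $t<T$. Then

$$K\sum_{t<T}q_t\le\frac{\|W_0-\overline W\|^2}{2\eta}+1+\sum_{t<T}r_t .$$

*Proof.* For every $z$ we have $q(z)(z-K)\le e^{-z}e^{z-K}\le1/n$. With $z_t=\langle G_t,W_t\rangle$, this gives

$$\begin{aligned}\frac{\|W_{t+1}-\overline W\|^2-\|W_t-\overline W\|^2}{2\eta}&=q_t\big(z_t-\langle G_t,\overline W\rangle\big)+\frac\eta2q_t^2\|G_t\|^2\\&\le q_t(z_t-2K+r_t)\le\frac1n-Kq_t+r_t .\end{aligned}$$

Sum over $t<T$. ∎

## 3. Neural Networks

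For $W\in\mathbb R^{m\times d}$ with rows $w_s$, and $\sigma(z)=\max\{z,0\}$, define

$$f(x;W):=\frac1{\sqrt m}\sum_{s=1}^ma_s\sigma(\langle w_s,x\rangle),\qquad L(W):=\mathbb P_{\mathcal D}\big(yf(x;W)\le0\big).$$

The initialization consists of uniform signs $a_s$ and rows $w_{s,0}\sim\mathcal N(0,I_d)$, all independent of each other and of the sample. Only $W$ is trained. Gradients are taken in $W$, with any fixed $\sigma'(0)\in[0,1]$.

Put $G_t:=\tilde y_t\nabla f(\tilde x_t;W_t)$. Since $\sigma(z)=z\sigma'(z)$, we have $\langle G_t,W_t\rangle=\tilde y_tf(\tilde x_t;W_t)$. Thus SGD on the logistic loss is exactly the recursion of Proposition 2.1. Each row of $G_t$ has norm at most $(1+B)/\sqrt m$.

**Assumption 1** (Ji & Telgarsky, 2019)**.** There are $\gamma>0$ and a measurable $\bar v:\mathbb R^d\to\mathbb R^d$, with $\|\bar v(z)\|\le1$ for all $z$, such that $\mathcal D$-almost surely

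$$\Gamma(x,y):=y\,\mathbb E_{z\sim\mathcal N(0,I_d)}\big[\langle\bar v(z),x\rangle\,\mathbb 1[\langle z,x\rangle\ge0]\big]\ge\gamma .$$

Note that $|\Gamma|\le1$, so $\gamma\le1$. From now on we impose Assumption 1, fix $\delta\in(0,1)$, and let $K$ and $m$ satisfy

$$K\ge K_0:=\ln n+5\sqrt{\ln(3n/\delta)},\qquad m\ge10^7\,\frac{(1+B)^8K^2}{\gamma^8}.\tag{2}$$

### 3.1. Regime A (clean label attacks): bounded overall perturbation

**Theorem 3.1 (Main theorem).** Consider a clean label attack. Let $\eta=\frac1{(1+B)^2\sqrt n}$, and suppose that $m\le\frac{nK^4}{\gamma^4S^2}$. With probability at least $1-\delta$,

$$\frac1n\sum_{t<n}L(W_t)\le\frac{200(1+B)^2K}{\gamma^2\sqrt n}+\frac{2\sqrt m\,S}{n}\le\frac{42(1+B)^2K^2}{\gamma^2\sqrt n}.$$

Taking $K=C\sqrt\Lambda$ for a large constant $C$ gives (1), with WMA's step size and any prescribed constant in the upper bound on $m$. WMA suppress the dependence of their bounds on $B$. Here it is explicit, and it affects only constants whenever $B=O(1)$. In their model (i), the condition $B\le\tilde O(\gamma/\sqrt d)$ is thus unnecessary.

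### 3.2. Regime B (clean label attacks): small per-sample perturbation

Call an attack *causal* if each $(x_t,y_t)$ is independent of the history $\mathcal F_t$ generated by the initialization and $(x_i,y_i,\Delta_i)_{i<t}$.

**Theorem 3.2.** Consider a causal clean label attack with $B\le c/\sqrt m$ for some $c\ge0$. Let $\eta=(1+B)^{-2}$ and $K\ge K_0+9c$. With probability at least $1-\delta$,

$$\frac1n\sum_{t<n}L(W_t)\le\frac{50(1+e^{3c+1})(1+B)^2K}{\gamma^2n}+\frac{2\ln(3/\delta)}n .$$

For constant $c$ and $K=K_0+9c$, this gives the rate $O(\Lambda/(\gamma^2n))$ of WMA's Theorem 3.2, which requires $B\lesssim1/\sqrt{md}$. Causality is the condition implicit in their martingale step. We do not prove this faster rate without it.

### 3.3. Regime C (label flip attacks)

**Theorem 3.3.** Let $B=0$ and $\eta=1/\sqrt n$. With probability at least $1-\delta$, for every way of flipping at most $K\sqrt n/\gamma$ labels,

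$$\frac1n\sum_{t<n}L(W_t)\le\frac{125K}{\gamma^2\sqrt n}.$$

If labels are flipped independently with probability $\beta$, take $K=K_0+\gamma\beta\sqrt n$. By Hoeffding's inequality, the number of flips exceeds the allowance with probability at most $e^{-2K_0^2}\le\delta$.

To compare with WMA's Theorem 3.3, let $\varepsilon=\Lambda/(\gamma^2\sqrt n)\le1$ and $\kappa=\sqrt{\ln(n/\delta)}+\ln(1/\varepsilon)$. They allow $\gamma\beta\sqrt n\lesssim\Lambda/\kappa$, and we obtain their error $O(\varepsilon)$ throughout this range. Our width threshold is theirs times $O(1+\Lambda/\kappa^2)$. This factor is constant when $\varepsilon\le n^{-\Omega(1)}$, but otherwise it can be of order $\ln n$.

## 4. Proofs

We use the following textbook facts, in which $\epsilon_t$ are independent uniform signs. See Vershynin (2012, Corollary 5.35) for F2, and Boucheron et al. (2013) for F1, F3 and F4.

- **F1 (Hoeffding's lemma).** If $X$ lies in an interval of length 1, then $\mathbb Ee^{\tau(X-\mathbb EX)}\le e^{\tau^2/8}$.
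- **F2 (Gaussian matrices).** A $k\times l$ standard Gaussian matrix has operator norm at most $\sqrt k+\sqrt l+K$ with probability at least $1-2e^{-K^2/2}$.
- **F3 (Bounded differences and symmetrization).** Let $Z_0,\dots,Z_{n-1}$ be independent, and let $h$ range over a class of $[0,1]$-valued functions. With probability at least $1-e^{-2K^2}$, we have $\sup_h\sum_t(\mathbb Eh(Z_t)-h(Z_t))\le2\,\mathbb E\sup_h\sum_t\epsilon_th(Z_t)+K\sqrt n$.
- **F4 (Contraction).** For bounded $A\subset\mathbb R^n$ and $c$-Lipschitz functions $\phi_t$, we have $\mathbb E\sup_{u\in A}\sum_t\epsilon_t\phi_t(u_t)\le c\,\mathbb E\sup_{u\in A}\sum_t\epsilon_tu_t$.
- **F5 (Doob's inequality).** A martingale $X_1,\dots,X_n$ in $\mathbb R^d$ satisfies $\mathbb E\max_j\|X_j\|^2\le4\,\mathbb E\|X_n\|^2$.

Define

$$\lambda:=\frac{5K}\gamma,\qquad R:=\frac{(1+B)^2\lambda^2}K=\frac{25(1+B)^2K}{\gamma^2},\qquad\rho:=\frac R{\sqrt m}.$$

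Since $25^5\le10^7$, condition (2) gives

$$5R^2/\sqrt m\le K,\qquad 125\le25K\le5\lambda\le R\le\sqrt m/5.\tag{3}$$

The comparator $\overline W$ has rows $\bar w_s:=w_{s,0}+\frac\lambda{\sqrt m}a_s\bar v(w_{s,0})$, so $\|\overline W-W_0\|\le\lambda$.

**Lemma 4.1 (Margin of the comparator).** Fix a unit vector $x$ and a sign $y$. With probability at least $1-\delta/(3n)$ over the initialization,

$$y\langle\nabla f(x+\Delta;W),\overline W\rangle\ge\lambda\Gamma(x,y)-2K-4\|W_0\Delta\|-\lambda\|\Delta\|$$

for all $\Delta$ and $W$ such that $\max_s|\langle w_s-w_{s,0},x+\Delta\rangle|\le\rho$.

*Proof.* Write

$$g_s=\langle w_{s,0},x\rangle,\qquad h_s=\langle w_{s,0},\Delta\rangle,\qquad p_s=\langle w_s,x+\Delta\rangle,\qquad c_s=ya_s\langle\bar w_s,x\rangle .$$

Then $|p_s-g_s|\le\rho+|h_s|$ and $|c_s|\le|g_s|+\rho$.

Suppose that $\sigma'(p_s)\ne\mathbb 1[g_s\ge0]$. Then $p_sg_s\le0$, so $|g_s|\le\rho+|h_s|$. If $|h_s|\le\rho$, this gives $|g_s|\le2\rho$ and $|c_s|\le3\rho$. Otherwise it gives $|c_s|\le3|h_s|$. Hence, whether or not the activation changes,

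$$\sigma'(p_s)c_s\ge\xi_s-3|h_s|,\qquad\text{where }\ \xi_s:=c_s\mathbb 1[g_s\ge0]-3\rho\,\mathbb 1[|g_s|\le2\rho].$$

We also have $|\langle\bar w_s,\Delta\rangle|\le|h_s|+\lambda\|\Delta\|/\sqrt m$ and $\sum_s|h_s|\le\sqrt m\|W_0\Delta\|$. Therefore

$$\begin{aligned}y\langle\nabla f(x+\Delta;W),\overline W\rangle&=\frac1{\sqrt m}\sum_s\sigma'(p_s)\big(c_s+ya_s\langle\bar w_s,\Delta\rangle\big)\\&\ge\frac1{\sqrt m}\sum_s\xi_s-4\|W_0\Delta\|-\lambda\|\Delta\|.\end{aligned}$$

The $\xi_s$ are i.i.d. and involve neither $W$ nor $\Delta$. Each is the sum of the symmetric variable $ya_s\sigma(g_s)$ and a variable in $[-4\rho,\rho]$. Since $\mathbb P(|g_s|\le2\rho)\le4\rho/\sqrt{2\pi}$, (3) gives

$$\sqrt m\,\mathbb E\xi_s\ge\lambda\Gamma(x,y)-5\sqrt m\rho^2\ge\lambda\Gamma(x,y)-K.$$

Moreover, $\mathbb Ee^{\tau ya_s\sigma(g_s)}\le\mathbb E\cosh(\tau g_s)=e^{\tau^2/2}$ and $5\rho\le1$. Cauchy–Schwarz and F1 then yield $\mathbb Ee^{\tau(\xi_s-\mathbb E\xi_s)}\le e^{2\tau^2}$ for all real $\tau$. By Chernoff's bound, $m^{-1/2}\sum_s\xi_s$ falls more than $K$ below its mean with probability at most $e^{-K^2/8}\le\delta/(3n)$. ∎

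Call a sequence $V=(V_0,\dots,V_{n-1})$ of weight matrices *short* if $V_0=W_0$ and $\sum_{j\ge1}\|v_{s,j}-v_{s,j-1}\|\le\rho$ for every neuron $s$. Let $r_t$ be the amount by which the bound of Lemma 4.1 falls below $2K+1$ in round $t$:

$$r_t:=\max\big\{0,\ 4K+1-\lambda\Gamma(x_t,\tilde y_t)+4\|W_0\Delta_t\|+\lambda\|\Delta_t\|\big\}.$$

**Lemma 4.2 (SGD is short).** Let $\eta=\alpha/(1+B)^2$ with $0<\alpha\le1$. Suppose that the conclusion of Lemma 4.1 holds at every $(x_t,\tilde y_t)$, and that $\alpha\sum_{t<n}r_t\le10K^2/\gamma^2$. Then $\alpha\sum_{t<n}q_t\le R$, and $(W_t)_{t<n}$ is short.

*Proof.* We induct on $T\le n$. Assume that $\alpha\sum_{i<t}q_i\le R$ for every $t<T$. By any such time $t$, each neuron has traveled at most

$$\sum_{i<t}\frac{\eta q_i(1+B)}{\sqrt m}\le\frac\rho{1+B}.$$

Since $\|\tilde x_t\|\le1+B$, Lemma 4.1 gives $\langle G_t,\overline W\rangle\ge2K+1-r_t$. Also $\eta\|G_t\|^2\le1$. Proposition 2.1, multiplied by $\alpha/K$, now gives

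$$\alpha\sum_{t<T}q_t\le\frac R2+\frac1K+\frac{10K}{\gamma^2}\le\frac R2+1+\frac{2R}5\le R.$$

This completes the induction, and the first display shows that the trajectory is short. ∎

**Lemma 4.3 (Short sequences generalize).** Fix the initialization. With probability at least $1-\delta/3$ over the clean sample, every short $V$ satisfies

$$\frac12\sum_{t<n}L(V_t)\le\sum_{t<n}q\big(y_tf(x_t;V_t)\big)+(R+K)\sqrt n .$$

*Proof.* Apply F4 to $q$, split the supremum over the neurons, and apply F4 to each $a_s\sigma$. This gives

$$\mathfrak R:=\mathbb E\sup_V\sum_t\epsilon_tq\big(y_tf(x_t;V_t)\big)\le\frac1{4\sqrt m}\sum_s\mathbb E\sup_V\sum_t\epsilon_t\langle v_{s,t},x_t\rangle .$$

Let $M_j=\sum_{t\ge j}\epsilon_tx_t$. Summation by parts gives

$$\sum_t\epsilon_t\langle v_{s,t},x_t\rangle=\langle w_{s,0},M_0\rangle+\sum_{j\ge1}\langle v_{s,j}-v_{s,j-1},M_j\rangle\le\langle w_{s,0},M_0\rangle+\rho\max_j\|M_j\|.$$

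Here $\mathbb EM_0=0$, and F5 in reversed time gives $\mathbb E\max_j\|M_j\|\le2\sqrt n$. Thus $2\mathfrak R\le\sqrt m\,\rho\sqrt n=R\sqrt n$. Now apply F3 with $Z_t=(t,x_t,y_t)$, and use $L(V_t)\le2\,\mathbb E_{\mathcal D}\,q(yf(x;V_t))$. ∎

### 4.1. Proof of Theorem 3.1

1. **The good event.** With probability at least $1-\delta/3$,
$$\|W_0\Delta_t\|\le2\sqrt m\|\Delta_t\|+1\qquad\text{for all }t<n.\tag{4}$$
In model (i), condition on the perturbations and apply F2 to each $m\times1$ matrix $W_0\Delta_t/\|\Delta_t\|$ with $\Delta_t\ne0$. In model (ii), apply F2 to $W_0$. Both cases use $K+1\le\sqrt m$ and $2ne^{-K^2/2}\le\delta/3$.

   The clean sample is independent of the initialization. Hence, with probability at least $1-\delta$, we have (4), the conclusion of Lemma 4.3, and the conclusion of Lemma 4.1 at all $n$ clean examples. We work on this event.

2. **Training.** Since $\lambda\Gamma(x_t,y_t)\ge5K$ almost surely and $\lambda\le\sqrt m$, (4) gives
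$$r_t\le\max\{0,\ 5-K+9\sqrt m\|\Delta_t\|\}\le9\sqrt m\|\Delta_t\|.\tag{5}$$
With $\alpha=1/\sqrt n$, the upper bound on the width gives $\alpha\sum_tr_t\le9\sqrt m\,S/\sqrt n\le9K^2/\gamma^2$. By Lemma 4.2, $\sum_tq_t\le R\sqrt n$ and the trajectory is short.

3. **Test error.** Shortness gives $\|W_t-W_0\|\le R\le\sqrt m$, so
$$|f(\tilde x_t;W_t)-f(x_t;W_t)|\le\|W_t\Delta_t\|\le3\sqrt m\|\Delta_t\|+1.\tag{6}$$
By the properties of $q$ in Section 1.1, it follows that $q(y_tf(x_t;W_t))\le e\,q_t+\sqrt m\|\Delta_t\|$. Lemma 4.3 now yields
$$\frac12\sum_{t<n}L(W_t)\le eR\sqrt n+\sqrt m\,S+(R+K)\sqrt n\le4R\sqrt n+\sqrt m\,S.$$
This is the first inequality of the theorem. The second follows from $K\ge5$ and $\sqrt m\,S\le K^2\sqrt n/\gamma^2$. ∎

### 4.2. Proof of Theorem 3.2

1. With probability at least $1-2\delta/3$, we have (4) and the conclusion of Lemma 4.1 at every clean example. Then (5) gives $r_t=0$, and Lemma 4.2 with $\alpha=1$ gives $\sum_tq_t\le R$ and a short trajectory. Let $I_t=\mathbb 1[y_tf(x_t;W_t)\le0]$. By (6), $I_t=1$ forces $q_t\ge q(3c+1)$. Hence $\sum_tI_t\le(1+e^{3c+1})R$.

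2. Causality gives $\mathbb E[e^{-I_t}\mid\mathcal F_t]=1-(1-e^{-1})L(W_t)\le e^{-L(W_t)/2}$. Therefore $\mathbb E\exp\sum_t(L(W_t)/2-I_t)\le1$. By Markov's inequality, $\sum_tL(W_t)\le2\sum_tI_t+2\ln(3/\delta)$ with probability at least $1-\delta/3$. Combine this with step 1. ∎

### 4.3. Proof of Theorem 3.3

1. With probability at least $1-\delta$, we have the conclusion of Lemma 4.3 and the conclusion of Lemma 4.1 at all $2n$ points $(x_t,\pm y_t)$. An unflipped round has $r_t=0$, and a flipped round has $r_t\le4K+1+\lambda\le10K/\gamma$. So Lemma 4.2 applies with $\alpha=1/\sqrt n$.

2. On unflipped rounds $q(y_tf(x_t;W_t))=q_t$, and on flipped rounds it is at most 1. Lemma 4.3 gives
$$\frac12\sum_tL(W_t)\le\Big(R+\frac K\gamma+R+K\Big)\sqrt n\le\frac52R\sqrt n.\qquad∎$$

## 5. Discussion and Future Work

The proof shows where each width condition comes from. The lower bound keeps the cost $5R^2/\sqrt m$ of unstable activations below the surplus margin of the comparator. The upper bound pays for poisoning, which lowers the margins in round $t$ by $O(1+\sqrt m\|\Delta_t\|)$. For causal attacks the proof of (1) is shorter still, because step 2 of Section 4.2 can replace Lemma 4.3 and facts F3–F5.

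The estimate (6) ignores cancellation between neurons, so our argument does not decide WMA's question of whether excessive width is actually harmful. We also leave open whether the fast rate of Theorem 3.2 holds against an adversary that reads ahead.
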